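# The Exponential Cost of Sparse Features in Networks with Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Feng and Zhou showed that convolutional networks approximate sparse codes for two classes of activation functions: a ReLU-type class containing ELU, and a larger class containing Swish and Mish. We show that the two classes are exponentially far apart once the extracted features must themselves be sparse. Consider $\lambda$-sparse codes for an incoherent $m\times d$ Gaussian dictionary. Every ReLU-type activation gives sparse outputs of accuracy $\varepsilon$ with $O(d\log(1/\varepsilon))$ neurons. A Swish or Mish network with nontrivial accuracy needs
$$\Big(\frac{d-\lambda}{\lambda m\log_2 d}\Big)^{\lambda}$$
neurons merely to have one zero in each output, whatever its depth and weights. The bound extends to tanh, softplus, LSTM and softmax-routed networks. A construction matches it up to logarithmic factors for each fixed $\lambda$. We also give an incoherent dictionary that a polynomial-size ReLU network inverts exactly, while Swish and Mish networks followed by arbitrary threshold tests need exponential size to find the support.

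## 1 Introduction

Sparse coding is one of the standard explanations of what the hidden layers of a neural network compute. Given a dictionary $\mathbf D\in\mathbb R^{m\times d}$ with $m<d$ and unit columns $\mathbf d_1,\dots,\mathbf d_d$, the problem is
$$(P_0)\qquad \min_{\mathbf x}\|\mathbf x\|_0\quad\text{s.t.}\quad \mathbf y=\mathbf D\mathbf x .$$
Let $\mu=\max_{i\ne j}|\mathbf d_i^\top\mathbf d_j|$ be the mutual coherence. A solution with at most $\lambda$ nonzero entries is unique [7] when
$$q:=(2\lambda-1)\mu<1. \tag{1}$$

Gregor and LeCun [9] unrolled iterative soft thresholding into a network, and Papyan et al. [15] related convolutional neural networks (CNNs) to a multilayer version of $(P_0)$. Chen et al. [5] proved two properties of the unrolled network. Its error decays geometrically with depth, and its iterates vanish outside the true support.

Li, Feng and Zhou [12] realized this network as a ReLU CNN for deep sparse coding models, and then varied the activation. Write $\sigma(t)=\max\{t,0\}$. Their *generalized ReLU-type* activations are those $\rho$ for which $\rho-\sigma$ is bounded and Lipschitz. Their *ReLU-type* activations also satisfy $\rho(t)=t$ for $t\ge0$. ELU is of ReLU type, whereas
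$$\operatorname{Swish}(t)=\frac{t}{1+e^{-t}},\qquad \operatorname{softplus}(t)=\ln(1+e^t),\qquad \operatorname{Mish}(t)=t\tanh(\operatorname{softplus}(t))$$
belong only to the larger class.

They prove error bounds for both classes [12, Theorem 9 and Corollary 18] and conclude that Swish and Mish can also learn sparse features. These bounds extend the first property of Chen et al. We ask at what cost the second can be extended. Let $\Sigma_\lambda=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|_0\le\lambda,\ \|\mathbf x\|_\infty\le1\}$.

**Definition 1 (Sparse encoder).** A map $\Phi:\mathbb R^m\to\mathbb R^d$ is an *$\varepsilon$-encoder* if $\|\Phi(\mathbf D\mathbf x)-\mathbf x\|_\infty\le\varepsilon$ for all $\mathbf x\in\Sigma_\lambda$. It is *sparse* if also $\operatorname{supp}\Phi(\mathbf D\mathbf x)\subseteq\operatorname{supp}\mathbf x$ for all $\mathbf x\in\Sigma_\lambda$.

Analyticity does not rule out sparse encoders, because the observations lie in finitely many proper subspaces. Sparse Swish encoders do exist, and the question is their size.

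The closest earlier lower bounds restrict the architecture or the weights. Liu et al. [14] bound the convergence rate within a family of unrolled thresholding networks. Bamberger et al. [3] rule out sparse recovery by ReLU networks with one hidden layer. Tang and Townsend [17] prove $\Omega(\log(1/\varepsilon))$ size bounds for approximation by smooth networks with bounded parameters. We know of no earlier superpolynomial lower bound for sparse coding networks with unrestricted depth and weights.

**Contributions:**

- **ReLU-type activations.** Both classes give $\varepsilon$-encoders with $O(d\log(1/\varepsilon))$ neurons when $q\le1/2$. In the ReLU-type class these can be made sparse (Theorem 1).
- **A lower bound at every depth.** Our main result is an exponential lower bound, for generic dictionaries, against a class that contains Swish, Mish and softplus networks (Theorem 2 and Corollary 3).
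- **A matching construction.** For fixed $\lambda$, the cost of sparsity is $(d/m)^\lambda$ up to logarithmic factors (Theorem 4).
- **General dictionaries and thresholded outputs.** For Swish and Mish, an exponential bound holds for every dictionary of full spark. An exponential separation from ReLU persists when threshold tests are applied to the features (Theorems 5 and 6).

We work with a single dictionary. The lower bounds pass to the $J$-layer model of [12] by taking the deeper dictionaries to be identities.

## 2 Sparse feature extraction via ReLU-type activations

A *$\rho$-network with $N$ neurons* is a list of pre-activations
$$f_a(\mathbf y)=(\text{an affine function of }\mathbf y)+\sum_{b<a}w_{ab}\,\rho(f_b(\mathbf y)),\qquad a=1,\dots,N,$$
some of which are designated as outputs. Depth, skip connections and real weights are unrestricted.

A CNN in the sense of [12] with $W$ weights has at most $W$ channels, each of length at most $\max\{m,W\}$. So exponential lower bounds on $N$ give exponential lower bounds on $W$.

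The following elementary result is our point of comparison. It combines the argument of [5] with a familiar rescaling of the activation, used for example in [20].

**Theorem 1.** Assume (1) and $\sup|\rho-\sigma|\le\beta<\infty$. For every $K\ge1$ there is a $\rho$-network with $O(Kd)$ neurons that is a $2q^K$-encoder. If also $\rho(t)=t$ for $t\ge0$, there is one with $O(Kd)$ neurons that is a sparse $5q^K$-encoder.

*Proof.* Let $\mathcal T_\theta(u)=\sigma(u-\theta)-\sigma(-u-\theta)$. Set $\mathbf x^{(0)}=\mathbf 0$ and
$$\mathbf x^{(k+1)}=\mathcal T_{\lambda\mu q^k}\big(\mathbf x^{(k)}+\mathbf D^\top(\mathbf y-\mathbf D\mathbf x^{(k)})\big).$$
Suppose $\operatorname{supp}\mathbf x^{(k)}\subseteq\operatorname{supp}\mathbf x$ and $\|\mathbf x^{(k)}-\mathbf x\|_\infty\le q^k$. The argument of $\mathcal T$ differs from $\mathbf x$ by at most $\lambda\mu q^k$ off the support, and by at most $(\lambda-1)\mu q^k$ on it. Hence both properties hold for $k+1$.

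Now replace $\sigma$ by $\rho_M(t):=\rho(Mt)/M$, which is uniformly within $\beta/M$ of $\sigma$. For large $M$, the error after $K$ steps is at most $\theta:=2q^K$.

For the second claim, apply
$$u\mapsto 2u+\rho_M(\theta-u)-\rho_M(\theta+u)$$
to each output. This function vanishes on $[-\theta,\theta]$ and is within $\beta/M$ of $\mathcal T_\theta$. ∎

In particular, the term proportional to $\beta$ in the noiseless error bound of [12, Corollary 18] can be removed for a single dictionary. Accuracy alone does not distinguish the two classes.

## 3 Sparse feature extraction via smooth activations

This section states the lower bounds and the matching construction. The longer proofs are in the Appendix.

### 3.1 Gated networks

We prove the main bound in a model that charges only for exponentials and logarithms.

**Definition 2 (Gated network).** A *gated network of size $N$* is a list of real analytic functions $g_1,\dots,g_N$ on $\mathbb R^m$, built as follows.

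Let $\mathcal G_n$ be the ring of quotients $P(e^{g_1},\dots,e^{g_n})/Q(e^{g_1},\dots,e^{g_n})$, where $P,Q$ are real polynomials and the denominator has no zero on $\mathbb R^m$. Its elements are called *gates*, and $\mathcal G_0=\mathbb R$. Let $\mathcal F_n$ be the set of $\mathcal G_n$-linear combinations of $1,y_1,\dots,y_m,g_1,\dots,g_n$. Each step $n$ has one of two types:

- **(E)** $g_n\in\mathcal F_{n-1}$;
- **(L)** $g_n=\ln r$ for an everywhere positive gate $r\in\mathcal G_{n-1}$.

The outputs are among the $g_n$.

Swish and Mish have the form $tR(e^t)$ with $R$ rational, and tanh and the sigmoid have the form $R(e^t)$. A network with $N$ such neurons is therefore a gated network of size $N$. A softplus neuron takes two steps. The model also contains mixtures of these activations, LSTM and GRU cells, sigmoid-gated linear units, and mixtures of experts with a linear softmax router.

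### 3.2 A lower bound for generic dictionaries

Call $\mathbf D$ *generic* if, after some rescaling of its columns, its entries are algebraically independent over $\mathbb Q$. A column-normalized Gaussian matrix is almost surely generic.

For $T\subseteq[d]$, let $V_T=\operatorname{span}\{\mathbf d_j:j\in T\}$. Call $T$ *regular* for a network if every $g_a$ that is constant on $V_T$ is constant on $\mathbb R^m$. Put
$$N_k:=\Big(\frac{d-k}{k\,m\log_2 d}\Big)^{k}.$$

**Theorem 2 (Almost all supports are regular).** Let $\mathbf D$ be generic and $1\le k\le m$. For every gated network of size $N$, the fraction of $k$-element subsets of $[d]$ that are not regular is at most $N/N_k$.

The proof has two parts. First, a new identity can appear on $V_T$ only if a certain $\mathbb Q$-vector space of dimension at most $N$ contains a nonzero vector orthogonal to $V_T$. Second, a rational space of small dimension contains such vectors for only few $T$.

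**Corollary 3 (The cost of one zero).** Let $\mathbf D$ be generic, let $1\le\lambda\le m$, and consider a gated network of size $N$.

1. Suppose it is an $\varepsilon$-encoder $\Phi$ with $\varepsilon<1$. For all but a fraction $N/N_\lambda$ of the supports $T$ of size $\lambda$, and almost every $\mathbf x$ supported on $T$, **all $d$ entries** of $\Phi(\mathbf D\mathbf x)$ are nonzero. In particular, a sparse encoder has $N\ge N_\lambda$.
2. Suppose $\lambda\ge2$ and the signs of $g_1(\mathbf D\mathbf x),\dots,g_N(\mathbf D\mathbf x)$ determine $\operatorname{supp}\mathbf x$ for all $\mathbf x\in\Sigma_\lambda$. Then $N\ge N_{\lambda-1}$.

*Proof.* For the first part, $\Phi_i(\mathbf d_i)>0>\Phi_i(-\mathbf d_i)$, so no output is constant. If $T$ is regular, each output is a nonconstant analytic function on $V_T$. Its zero set there has measure zero.

For the second part, suppose $N<N_{\lambda-1}$ and take a regular $T$ of size $\lambda-1$. Choose $\mathbf x\in\Sigma_\lambda$ supported on $T$ so that every nonconstant $g_a$ is nonzero at $\mathbf D\mathbf x$. For $i\notin T$ and small $\delta>0$, the codes $\mathbf x$ and $\mathbf x+\delta\mathbf e_i$ give the same signs. ∎

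The first argument also applies to hidden features. On a regular support, every Swish or Mish neuron that is not identically zero is almost everywhere nonzero. The second part covers support estimates made by thresholding or top-$\lambda$ selection, with each comparison counted as one step.

As an example, take a Gaussian dictionary with $d=m^2$ and $\lambda=\lfloor c\sqrt{m/\log m}\rfloor$ for a small constant $c$. Then $q\le1/2$ with high probability. A sparse ELU encoder needs only $O(m^2\log(1/\varepsilon))$ neurons. A sparse Mish encoder needs $\exp(\Omega(\sqrt{m\log m}))$ neurons, even for $\varepsilon=0.99$. ELU and Mish are the two alternatives to ReLU tested in [12].

### 3.3 A matching construction

A dictionary has *full spark* if any $m$ of its columns are linearly independent. Generic dictionaries have full spark.

**Theorem 4 (Smooth sparse encoders).** Let $\mathbf D$ have full spark, and assume (1) and $d\ge2m$. Let $\rho$ be Swish, Mish or softplus. For every $K\ge1$ there is a $\rho$-network that is a sparse $4q^K$-encoder and has at most
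$$C\lambda^4(\log d)^2\,(d/m)^\lambda+Cd\,(K+\lambda^2\log d)$$
neurons, where $C$ is an absolute constant.

Fix $\lambda$ and $\varepsilon\in(0,1)$, and let $\mathbf D$ be generic with $q\le 1/2$ and $d\ge 2m$. By Corollary 3 and Theorem 4, the smallest sparse $\varepsilon$-encoder with one of these activations has
$$(d/m)^\lambda+d$$
neurons, up to powers of $\log d$. For a ReLU-type activation the answer is $\Theta(d)$.

### 3.4 General dictionaries and thresholded outputs

Genericity cannot be dropped from Theorem 2, because arithmetic on gates is free. Suppose the columns are multiples of integer vectors and $k<m$. Choose nonzero integer vectors $\mathbf n_T\perp V_T$. Then $\prod_{|T|=k}(e^{\mathbf n_T^\top\mathbf y}-1)$ is computed in size $m+1$, is nonconstant, and vanishes on every $V_T$ with $|T|=k$.

For ordinary Swish and Mish networks, we can remove genericity at the price of a square root.

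**Theorem 5.** For every Swish network or Mish network with $N$ neurons, there is a set $\mathcal L$ of at most $N^2$ linear forms with the following property. Let $U\subseteq V$ be nonzero subspaces of $\mathbb R^m$ such that every form in $\mathcal L$ vanishing on $U$ also vanishes on $V$. Then every pre-activation that is constant on $U$ is constant on $V$.

Consequently, if $\mathbf D$ has full spark, a sparse $\varepsilon$-encoder of this kind with $\varepsilon<1$ has $N\ge(d/m)^{\lambda/2}$.

One can make a smooth encoder sparse by appending a ReLU thresholding layer, which also erases small coefficients. The next example shows that avoiding this loss can be exponentially expensive, even when ReLU networks solve the problem exactly.

**Theorem 6 (Separation for support recovery).** Let $p\ge13$ be prime, and put $m=p^2+1$, $d=p^3+1$ and $\lambda=\lfloor p/6\rfloor$. There is a dictionary satisfying (1) with the following properties.

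1. A ReLU network with $O(d^{5/3})$ neurons maps $\mathbf D\mathbf x$ to $\mathbf x$ for every $\lambda$-sparse $\mathbf x$.
2. If the signs of the pre-activations of a Swish or Mish network determine whether $x_d=0$ for all $\mathbf x\in\Sigma_\lambda$, then
$$N\ge p^{(\lambda-1)/2}=\exp\big(\Omega(d^{1/3}\log d)\big).$$

*Proof.* Let $\mathbf A\in\{0,1\}^{p^2\times p^3}$ be DeVore's matrix [6]. Its columns indicate the graphs of the polynomials of degree at most two over $\mathbb F_p$. Each column has $p$ ones, and two columns share at most two of them.

For each set of $p^2+1$ columns, fix a nonzero vector $\mathbf v\in\ker\mathbf A$ supported on that set. Choose $\mathbf h\in(0,p^{-1/2})^{p^3}$ orthogonal to none of these finitely many vectors. Obtain $\mathbf D$ by normalizing the columns of
$$\begin{pmatrix}\mathbf A&\mathbf 0\\ \mathbf h^\top&1\end{pmatrix}.$$
Then $\mu\le3/p$, so (1) holds.

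For the first part we decode by medians, as in sketching [4]. Let $j<d$ and $\nu_j=(p+h_j^2)^{1/2}$. Other active columns meet at most $2\lambda<p/2$ of the rows where column $j$ of $\mathbf A$ is nonzero. So the median of $\mathbf y$ over those rows equals $x_j/\nu_j$. A sorting network computes it with $O(p^2)$ ReLU neurons. Finally, $x_d=y_m-\sum_{j<d}h_jx_j/\nu_j$.

For the second part, the choice of $\mathbf h$ ensures that a linear form with $\ell(\mathbf d_d)\ne0$ vanishes on at most $p^2$ columns. Put $k=\lambda-1$ and suppose $N^2<p^k$. Then $N^2\binom{p^2}{k}<\binom{p^3}{k}$. Hence, for some $T\subseteq[d-1]$ of size $k$, every form in $\mathcal L$ that vanishes on $V_T$ also vanishes at $\mathbf d_d$.

By Theorem 5, each pre-activation is either constant on $V_{T\cup\{d\}}$ or nonconstant on $V_T$. For almost every $\mathbf x$ supported on $T$ and all small $\delta$, the codes $\mathbf x$ and $\mathbf x+\delta\mathbf e_d$ therefore give the same signs. ∎

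## 4 Conclusion

The two activation classes of [12] both approximate sparse codes efficiently, but they differ exponentially in the cost of producing sparse features. For a generic dictionary and fixed $\lambda$, Swish and Mish need about $(d/m)^\lambda$ neurons, and neither depth nor large weights reduce this number.

The lower bounds concern exact zeros and exact supports. Theorem 1 shows that they have no analogue when small entries are treated as zero. Our proofs do not cover GELU or unrestricted products of features, as in SwiGLU and dot-product attention. For growing $\lambda$, a factor $(\lambda\log d)^{O(\lambda)}$ remains between Corollary 3 and Theorem 4.

## Appendix

Appendices A, B and C prove Theorems 2, 4 and 5, respectively. Fields of functions on a space are subfields of the fraction field of its real analytic functions.

## A The lower bound for gated networks

We use the following case of Ax's theorem [2, Theorem 3].

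**Theorem 7 (Ax).** Let $h_1,\dots,h_n$ be real analytic functions of $\mathbf t\in\mathbb R^k$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(h_1,\dots,h_n,e^{h_1},\dots,e^{h_n})$ has transcendence degree at least $n+\operatorname{rank}(\partial h_i/\partial t_j)$ over $\mathbb R$.

Under the same hypothesis,
$$\operatorname{trdeg}_{\mathbb R(\mathbf t)}\mathbb R(\mathbf t,h_1,\dots,h_n,e^{h_1},\dots,e^{h_n})\ge n. \tag{2}$$
To see this, append $ct_1,\dots,ct_k$ to the list. This preserves independence for all but countably many real $c$. Theorem 7 then gives transcendence degree at least $n+2k$ over $\mathbb R$. The functions $t_j$ and $e^{ct_j}$ account for at most $2k$ of it.

For a field $\mathbb F\supseteq\mathbb R$ and a $\mathbb Q$-subspace $\mathcal U\subseteq\mathbb F^m$, write
$$\mathcal U_T=\{\mathbf u\in\mathcal U:\ \mathbf u^\top\mathbf d_j=0\text{ for all }j\in T\}.$$
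The first lemma reduces regularity to linear algebra. Its bookkeeping follows Risch's structure theorem for elementary functions [16].

**Lemma 8 (Restriction).** For every gated network of size $N$, there are a field $\mathbb F\supseteq\mathbb R$ and a $\mathbb Q$-subspace $\mathcal U\subseteq\mathbb F^m$ of dimension at most $N$ with the following property. If $T\neq\emptyset$ indexes linearly independent columns and $\mathcal U_T=0$, then $T$ is regular.

*Proof.* Let $\Lambda_n$ be the $\mathbb Q$-span of $g_1,\dots,g_n$. Call step $a$ *fresh* if $g_a\notin\Lambda_{a-1}+\mathbb R$. Let $E_n$ and $L_n$ be the sets of fresh steps $a\le n$ of types (E) and (L). Two facts follow by induction on $n$.

First, every gate in $\mathcal G_n$ is algebraic over $\mathbb R(e^{g_a}:a\in E_n)$. Indeed, at a step of type (L), $e^{g_n}$ is an earlier gate. At a step that is not fresh, a positive power of $e^{g_n}$ is a constant times a Laurent monomial in earlier exponentials. The same reasoning applies after restriction to any subspace, since denominators have no zeros.

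Second, every $f\in\mathcal F_n$ can be written as
$$f=r_0+\sum_{i=1}^m r_iy_i+\sum_{a\in L_n}s_ag_a,\qquad r_i,s_a\in\mathcal G_n. \tag{3}$$
This holds because $g_n\in\mathcal F_{n-1}$ unless $n\in L_n$.

Call a nonzero subspace $U$ *faithful at $n$* if every element of $\Lambda_n$ that is constant on $U$ is constant on $\mathbb R^m$. Suppose this holds, and let $\mathbf t$ be linear coordinates on $U$. The fresh functions $g_a|_U$ with $a\le n$ are then independent over $\mathbb Q$ modulo constants. By (2) and the two facts, the functions
$$e^{g_a}|_U\ \ (a\in E_n),\qquad g_a|_U\ \ (a\in L_n)$$
are algebraically independent over $\mathbb R(\mathbf t)$. This has two consequences.

**(i)** *A gate $r\in\mathcal G_n$ that vanishes on $U$ is zero.* A nonzero $r$ satisfies a polynomial equation over $\mathbb R[e^{g_a}:a\in E_n]$ with nonzero constant term. If $r|_U=0$, that term vanishes on $U$, contradicting algebraic independence.

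**(ii)** *The functions $1$, $t_j$ and $g_a|_U$ ($a\in L_n$) are linearly independent over $\mathcal G_n|_U$.* Indeed, the $t_j$ and these $g_a|_U$ are algebraically independent over $\mathbb R(e^{g_a}|_U:a\in E_n)$, and they remain so over its algebraic extensions.

The space $\mathbb R^m$ is faithful at $N$, so by (ii) the representation (3) is unique. Let $\mathbb F$ be the fraction field of $\mathcal G_N$. Define the linear map $\mathbf u(f)=(r_1,\dots,r_m)$, and put $\mathcal U=\mathbf u(\Lambda_N)$.

Assume $\mathcal U_T=0$. We show by induction that $U=V_T$ is faithful at every $n$. The case $n=0$ is trivial. Suppose $U$ is faithful at $n-1$, and let $f\in\Lambda_n$ equal a constant $c$ on $U$.

If step $n$ has type (E), then $f\in\mathcal F_{n-1}$. Substituting $\mathbf y=\sum_{j\in T}t_j\mathbf d_j$ into (3) gives, on $U$,
$$(r_0-c)+\sum_{j\in T}t_j\,\mathbf u(f)^\top\mathbf d_j+\sum_{a\in L_{n-1}}s_ag_a=0.$$
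By (ii) and then (i), the gates $r_0-c$, $\mathbf u(f)^\top\mathbf d_j$ and $s_a$ vanish on all of $\mathbb R^m$. Thus $\mathbf u(f)\in\mathcal U_T=0$, and $f=c$ everywhere.

If step $n$ has type (L), scale $f$ so that it is an integer combination of $g_1,\dots,g_n$. Then $e^f\in\mathcal G_{n-1}$ is constant on $U$. By (i), it is constant everywhere.

So $V_T$ is faithful at $N$, and $T$ is regular. ∎

The second lemma passes to leading monomials and then uses an induction of the kind that bounds the number of edges in a subset of the hypercube [10]. Rational linear algebra is combined with a related edge count in the work of Alon, Bucić and Sauermann on unit distances [1].

**Lemma 9 (Counting).** Let $\mathbf D$ be generic, let $\mathbb F\supseteq\mathbb R$ be a field, and let $\mathcal U\subseteq\mathbb F^m$ be a $\mathbb Q$-subspace of dimension $n\ge1$. Then
$$\sum_{j=1}^d\dim_{\mathbb Q}\mathcal U_{\{j\}}\le mn\log_2(mn).$$

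*Proof.* Rescaling columns does not change $\mathcal U_{\{j\}}$. So we may assume that the entries $D_{ij}$ are algebraically independent, and treat them as variables.

Let $X_i\subseteq\mathbb F$ be the projection of $\mathcal U$ to coordinate $i$. Choose a basis $b_1,\dots,b_r$ of the $\mathbb Q(\mathbf D)$-span of all the $X_i$. After dividing the basis by a common denominator, every $X_i$ lies in $\bigoplus_l\mathbb Q[\mathbf D]\,b_l$.

Order the monomials $\mathbf D^\alpha b_l$ lexicographically by $(l,\alpha)$. Multiplication by a variable preserves this order. Let $A_i$ be the set of leading monomials of nonzero elements of $X_i$. Then $|A_i|=\dim X_i\le n$.

Consider the map $\bigoplus_iX_i\to\mathbb F$ given by $\mathbf u\mapsto\sum_iD_{ij}u_i$. Its kernel contains $\mathcal U_{\{j\}}$. Every monomial in $\bigcup_iD_{ij}A_i$ is the leading monomial of an element of its image. Hence
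$$\dim\mathcal U_{\{j\}}\le\sum_i|A_i|-\Big|\bigcup_iD_{ij}A_i\Big|. \tag{4}$$

Let $\Omega$ be any nonempty finite set of pairs $(i,\omega)$, where $i\in[m]$ and $\omega$ is a monomial. Write $(i,\omega)\sim_j(i',\omega')$ if $D_{ij}\omega=D_{i'j}\omega'$. Let $\delta_j(\Omega)$ be $|\Omega|$ minus the number of classes of $\sim_j$ in $\Omega$. We claim that
$$\sum_j\delta_j(\Omega)\le|\Omega|\log_2|\Omega|. \tag{5}$$
For $\Omega=\{(i,\omega):\omega\in A_i\}$, the right side of (4) is $\delta_j(\Omega)$ and $|\Omega|\le mn$. So (5) implies the lemma.

We prove (5) by induction on $|\Omega|$. It is trivial if all $\delta_j(\Omega)$ vanish. Otherwise, fix $j$ with $\delta_j(\Omega)>0$. Partition $\Omega$ into parts $\Omega_1,\dots,\Omega_s$ according to the exponents of $D_{1j},\dots,D_{mj}$ in $\omega$, with $\Omega_1$ a largest part.

Distinct $\sim_j$-equivalent pairs lie in different parts. Therefore $s\ge2$ and $\delta_j(\Omega)\le|\Omega|-|\Omega_1|$. For $j'\ne j$, each class of $\sim_{j'}$ lies within one part, so $\delta_{j'}(\Omega)=\sum_l\delta_{j'}(\Omega_l)$. Since $|\Omega_l|\le|\Omega|/2$ for $l\ge2$, the induction hypothesis gives
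$$\sum_{j'=1}^d\delta_{j'}(\Omega)\le|\Omega_1|\log_2|\Omega_1|+\sum_{l\ge2}|\Omega_l|\big(1+\log_2|\Omega_l|\big)\le|\Omega|\log_2|\Omega|.\qquad∎$$

*Proof of Theorem 2.* We may assume $N\le N_k$. Then $mN\le d^k$, so $\log_2(mN)\le k\log_2d$.

Take $\mathcal U$ from Lemma 8 and put $S_l=\sum_{|T|=l}\dim\mathcal U_T$. Then $S_0\le N$. Applying Lemma 9 to each nonzero $\mathcal U_T$ gives
$$l\,S_l=\sum_{|T|=l-1}\ \sum_{j\notin T}\dim(\mathcal U_T)_{\{j\}}\le(km\log_2d)\,S_{l-1}.$$
Hence $S_k\le N(km\log_2d)^k/k!$. By Lemma 8, every $k$-element set that is not regular contributes at least one to $S_k$. Dividing by $\binom dk\ge(d-k)^k/k!$ finishes the proof. ∎

## B Construction of smooth sparse encoders

*Proof of Theorem 4.* We build a detector for each coordinate of the support and multiply it into the encoder of Theorem 1.

**Step 1: products that preserve zeros.** For Swish, Mish and softplus, $\rho''(0)$ equals $1/2$, $16/25$ and $1/4$, respectively. We use a variant of finite-difference multiplication [13]:
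$$\pi_\eta(u,v):=\frac{\rho(\eta u+\eta v)-\rho(\eta u)-\rho(\eta v)+\rho(0)}{\eta^2\rho''(0)}=uv\int_0^1\!\!\int_0^1\frac{\rho''(\eta su+\eta tv)}{\rho''(0)}\,ds\,dt .$$
On bounded sets, the integral tends uniformly to $1$ as $\eta\to0$. So three neurons approximate $uv$ with exactly the right sign and zeros.

**Step 2: covering the supports.** The Welch bound $\mu^2\ge(d-m)/(m(d-1))$, together with (1) and $d\ge 2m$, gives $2m>(2\lambda-1)^2$. Also $m\ge2$, because $\mu<1$. Hence $m\ge2\lambda$, and
$$H:=\binom d\lambda\Big/\binom{m-\lambda}{\lambda}\le\Big(\frac dm\Big)^\lambda\Big(1-\frac{2\lambda-1}{m}\Big)^{-\lambda}\le e^4\Big(\frac dm\Big)^\lambda .$$

There is a family $\mathcal R$ of $O(\lambda^2\log d)$ subsets of $[d]$ with the following property: whenever $|T|=\lambda$ and $i\notin T$, some $R\in\mathcal R$ contains $T$ and omits $i$. Such a family is a superimposed code [11]. To obtain one, put each index in each $R$ independently with probability $\lambda/(\lambda+1)$. A given $R$ serves a given pair $(T,i)$ with probability at least $1/(e(\lambda+1))$, and there are at most $d^{\lambda+1}$ pairs. A union bound suffices.

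If $|R|\le m-\lambda$, put $\mathcal S_R=\{R\}$. Otherwise, a random $(m-\lambda)$-subset of $R$ contains a given $\lambda$-subset of $R$ with probability at least $1/H$. So some family $\mathcal S_R$ of $O(H\lambda\log d)$ such subsets covers all $\lambda$-subsets of $R$.

**Step 3: detectors.** Define
$$Q_R(\mathbf y)=\prod_{S\in\mathcal S_R}\operatorname{dist}(\mathbf y,V_S)^2,\qquad P_i=\prod_{R\in\mathcal R:\ i\notin R}Q_R .$$
Let $\mathbf x\in\Sigma_\lambda$. If $x_i=0$, some set $S$ occurring in $P_i$ contains $\operatorname{supp}\mathbf x$, so $P_i(\mathbf D\mathbf x)=0$. If $x_i\ne0$, every such $S$ omits $i$ and satisfies $|S\cup\operatorname{supp}\mathbf x|\le m$. Full spark then gives $\mathbf D\mathbf x\notin V_S$, so $P_i(\mathbf D\mathbf x)>0$.

Each squared distance is a sum of $m-|S|$ squares of linear forms. Replace every square and product in turn by $\pi_\eta$, with $\eta$ small enough for the range of its inputs on the compact set $\mathbf D\Sigma_\lambda$. The resulting network functions $\tilde P_i$ are nonnegative on that set, and $\tilde P_i(\mathbf D\mathbf x)=0$ exactly when $x_i=0$. Together they use $O(H\lambda^4\log^2d+d\lambda^2\log d)$ neurons.

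**Step 4: masking.** By compactness, we may rescale $\tilde P_i$ so that $\tilde P_i(\mathbf D\mathbf x)\ge1$ whenever $|x_i|\ge q^K$. Put
$$\chi_i=\rho_M(\tilde P_i)-\rho_M(\tilde P_i-1)-\rho_M(0)+\rho_M(-1).$$
Then $\chi_i=0$ when $x_i=0$, and $\chi_i$ is within $4\beta/M$ of $\min\{\tilde P_i,1\}$.

Let $\tilde{\mathbf x}$ be the output of the $2q^K$-encoder from Theorem 1. We have $|\tilde x_i\min\{\tilde P_i,1\}-x_i|\le3q^K$. For large $M$ and small $\eta$, the outputs $\pi_\eta(\tilde x_i,\chi_i)$ form a sparse $4q^K$-encoder of the stated size. ∎

## C Swish and Mish networks without genericity

Define $r$ and a set of signs $\Gamma$ by

- $r(t)=\tfrac12\tanh(t/2)$ and $\Gamma=\{\pm1\}$ for Swish;
- $r(t)=1-2/((1+e^t)^2+1)$ and $\Gamma=\{1\}$ for Mish.

Put $\psi(t)=t\,r(t)$. Then $\operatorname{Swish}(t)=t/2+\psi(t)$ and $\operatorname{Mish}(t)=\psi(t)$, and $\psi(\gamma t)=\psi(t)$ for $\gamma\in\Gamma$. Expanding the linear terms recursively, we can write every pre-activation as
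$$f_a=c_a+\ell_a+\sum_{b<a}w_{ab}\psi(f_b), \tag{6}$$
with constants $c_a$, linear forms $\ell_a$ and new weights $w_{ab}$.

The poles of $r$ nearest to the real axis are simple and lie at $\xi\pm i\tau$. For Swish, $(\xi,\tau)=(0,\pi)$. For Mish, $(\xi,\tau)=(\tfrac12\ln2,\tfrac{3\pi}4)$, and the residues are $(1\mp i)/2$.

We need an independence statement of the kind studied in network identifiability. For tanh, see Fefferman [8] and Vlačić and Bölcskei [18], who also argue through complex singularities. For other activations, see Zhang [19]. It is only a tool here, and we prove the form we use.

**Lemma 10.** Let functions $f_a$ of the form (6) be given on a real vector space $U$. Suppose that none is constant, and that $f_a\ne\gamma f_b$ for $a\ne b$ and $\gamma\in\Gamma$. Then the $\psi(f_a)$ are linearly independent modulo affine functions.

*Proof.* Define the level of $a$ as one plus the largest level of an index $b$ with $w_{ab}\ne0$, or as one if there is no such $b$. Let $\mathcal V_{-1}$ be the constants. For $L\ge0$, let $\mathcal V_L$ be spanned by the affine functions and the $\psi(f_a)$ of level at most $L$.

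Assume independence up to level $L-1$, and discard all levels above $L$. Each $f_a$ of level $L$ lies in $\mathcal V_{L-1}\setminus\mathcal V_{L-2}$, while those of lower level lie in $\mathcal V_{L-2}$. Choose a linear functional $\varphi$ on $\mathcal V_{L-1}$ that vanishes on $\mathcal V_{L-2}$ and has $\alpha_a:=\varphi(f_a)\ne0$ for all $a$ of level $L$.

Choose integer combinations $h_1,\dots,h_n$ of the $f_a$ that form a basis of the abelian group they generate modulo constants. Each $e^{f_a}$ is a constant times a Laurent monomial in the $e^{h_i}$. By induction on $a$, all $f_a$ lie in $\mathbb R(\mathbf t,e^{h_1},\dots,e^{h_n})$, where $\mathbf t$ are coordinates on $U$. By (2), the $e^{h_i}$ are algebraically independent over $\mathbb R(\mathbf t)$.

For real $s$, the substitution $e^{h_i}\mapsto e^{s\varphi(h_i)}e^{h_i}$ is therefore an automorphism of this field over $\mathbb R(\mathbf t)$. It multiplies $e^{f_a}$ by $e^{s\varphi(f_a)}$. It fixes the exponentials below level $L$, so by (6) it fixes $\mathcal V_{L-1}$.

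Suppose that $\sum_{a\in I}\nu_a\psi(f_a)=v\in\mathcal V_{L-1}$, where $I$ is a nonempty set of indices of level $L$ and all $\nu_a\ne0$. Applying the automorphism gives
$$\sum_{a\in I}\nu_af_a(\mathbf y)\,r\big(f_a(\mathbf y)+s\alpha_a\big)=v(\mathbf y)\qquad(s\in\mathbb R,\ \mathbf y\in U). \tag{7}$$
Fix $\mathbf y$ at which none of the functions $f_a$ and $(f_a-\xi)\pm(f_b-\xi)$ vanishes, except those that vanish identically. Continue (7) meromorphically in $s$.

Choose $a\in I$ with $|\alpha_a|$ maximal. Its term has a pole at the point $s_0$ where $f_a(\mathbf y)+s_0\alpha_a=\xi+i\tau$. At $s_0$, every argument of $r$ has imaginary part at most $\tau$ in absolute value. So another term $b$ has a pole there only if
$$\alpha_b=\pm\alpha_a\quad\text{and}\quad f_b-\xi=\pm(f_a-\xi)\ \text{identically},$$
with the same sign.

The hypothesis excludes the plus sign, and for Swish it also excludes the minus sign. For Mish, at most one $b$ remains. The two residues are then nonzero real multiples of $1-i$ and $1+i$, which cannot cancel. So the left side of (7) has a pole, while the right side is constant in $s$. This contradiction completes the induction. ∎

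*Proof of Theorem 5.* Let $\mathcal L$ consist of the forms $\ell_a$ and $\ell_a\pm\ell_b$ for $b<a$. There are at most $N^2$ of them. We show by induction on $a$ that if $f_a$, or $f_a-\gamma f_b$ with $b<a$ and $\gamma\in\Gamma$, is constant on $U$, then it is constant on $V$.

Call $b<a$ a *representative* if $f_b|_U$ is nonconstant and differs from $\gamma f_{b'}|_U$ for all $b'<b$ and $\gamma\in\Gamma$. By the induction hypothesis, each $\psi(f_b)$ with $b<a$ agrees on $V$ either with a constant or with $\psi(f_{b'})$ for a representative $b'\le b$. Substituting these identities into (6) leaves the linear forms unchanged. In particular, the representatives, restricted to $U$, satisfy the hypotheses of Lemma 10.

On $V$, the function under consideration now has the form
$$c+\ell+\sum_{b\text{ representative}}\nu_b\psi(f_b),\qquad \ell\in\mathcal L.$$
If it is constant on $U$, Lemma 10 gives $\nu_b=0$ for all $b$, and then $\ell|_U=0$. By hypothesis $\ell|_V=0$, so the function is constant on $V$. This proves the first assertion.

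If $\mathbf D$ has full spark, a nonzero form vanishes on at most $m-1$ columns. Taking $U=V_T$ and $V=\mathbb R^m$, the fraction of $\lambda$-element sets $T$ that are not regular is at most
$$N^2\binom{m-1}{\lambda}\Big/\binom d\lambda\le N^2(m/d)^\lambda .$$
By the proof of Corollary 3, a sparse $\varepsilon$-encoder with $\varepsilon<1$ has no regular set of size $\lambda$. Hence $N\ge(d/m)^{\lambda/2}$. ∎
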